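# Exact Wavelet Compression Rates of Compound Poisson Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the mean-squared error of $M$-term wavelet approximations of compound Poisson processes up to a factor $1+o(1)$. For the greedy Haar approximation, Aziznejad and Fageot located this error between constant multiples of $M^{-1}\mathbb E[2^{-M/N}]$ and $M\,\mathbb E[2^{-M/N}]$, where $N$ is the number of jumps. We first close this gap with matching bounds whose constants depend neither on the Poisson parameter nor on the law of jumps. We then give asymptotic equivalents for the greedy and best $M$-term errors. The two have the same order if and only if the logarithm of the jump size is integrable. The results hold for the Haar basis and for the boundary-corrected Daubechies bases of every order.

## I. Introduction

### A. Jump Processes and Sparse Representations

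Compound Poisson processes are a basic non-Gaussian model for sparse analog signals [2]. A trajectory has finitely many jumps on $[0,1]$, and a compactly supported wavelet responds only to the jumps in its support. Each trajectory can therefore be approximated exponentially fast by a nonlinear wavelet scheme. The mean-squared error (MSE) behaves differently, because it is dominated by rare trajectories with many jumps.

### B. Known Compressibility Results

Cohen and d'Ales studied the MSE of nonlinear wavelet approximation for piecewise stationary processes [4]. Fageot, Unser, and Ward proved that the best $M$-term error of a compound Poisson process almost surely decays faster than any power of $M$ [5]. For the related problem of quantization at rate $R$, Aurzada *et al.* found errors whose logarithm has order $-\sqrt{R\ln R}$ [6].

The closest work is that of Aziznejad and Fageot [1]. Their *greedy* scheme keeps the first $M$ nonzero Haar coefficients. For centered jumps with a density and finite variance, their main theorem states that

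$$C_1M^{-1}\,\mathbb E[2^{-M/N}]\le \mathrm{MSE}^{\rm greedy}_M\le C_2M\,\mathbb E[2^{-M/N}].\tag{1}$$

The two sides differ by a factor of order $M^2$, and their ratio $C_2/C_1$ grows like $e^{4\lambda}$ with the Poisson parameter $\lambda$. We know of no later improvement of (1). Three questions are left open in [1]: other wavelet families, large values of $\lambda$, and the comparison with the best $M$-term approximation.

### C. Contributions

We address these three questions for wavelets whose support has length $L$, with $L=1$ for Haar. Let $a$ be a jump height and $v$ its variance.

- The greedy MSE has the order of $v\,\mathbb E[(2^{M/(LN)}-1)^{-1}]$ for all $M$ and $\lambda$, with constants that depend only on the basis (Theorem 1). The jumps need not have a density.
- It has an asymptotic equivalent that is uniform in $\lambda\ge\lambda_0>0$ (Theorem 2).
- For fixed $\lambda$, we give explicit equivalents of the greedy error and, when $\mathbb E\ln|a|>-\infty$, of the best error. This condition is necessary and sufficient for the greedy scheme to be optimal up to a constant (Theorem 3).

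**Table I.** The ratio $\mathrm{MSE}_M/(v\,\mathbb E[2^{-M/N}])$ for the Haar basis, fixed $\lambda$, and large $M$.

| Scheme | From [1] | This paper |
|---|---|---|
| Greedy | between $c/M$ and $CM$ | **explicit equivalent, between 0.179 and 0.191** |
| Best, $\mathbb E\ln\lvert a\rvert>-\infty$ | at most $CM$ | **explicit equivalent, of order 1** |
| Best, $\mathbb E\ln\lvert a\rvert=-\infty$ | at most $CM$ | **tends to 0** |

### D. Outline

Section II introduces the processes and the bases. Section III studies the two schemes for a given number of jumps. The main theorems are in Section IV, and Section V evaluates their constants. The proofs are in the appendices.

## II. Mathematical Preliminaries

Unless stated otherwise, the positive constants $c,C$, and those implied by $\asymp$ and $O(\cdot)$, depend only on the basis. We write $f\sim g$ if $f/g\to1$, $\{x\}$ for the fractional part of $x$, and $\gamma$ for Euler's constant.

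### A. Compound Poisson Processes

We consider

$$s(t)=\sum_{i=1}^Na_i\mathbf 1_{t\ge\tau_i},\qquad t\in[0,1].$$

Here $N$ is Poisson with parameter $\lambda>0$, the $\tau_i$ are uniform on $[0,1]$, the $a_i$ are copies of a variable $a$ with law $\mathcal P$, and all are independent. We assume that $\mathbb Ea=0$, $v=\mathbb Ea^2<\infty$, and $\mathbb P(a=0)=0$. The variance of $s(1)$ is $\sigma_0^2=\lambda v$. In all expectations over $N$, the event $N=0$ contributes zero.

### B. Wavelet Bases of the Interval

Let $p\ge1$ and $L=2p-1$. Let $\psi$ be the real wavelet of an orthonormal multiresolution analysis whose filter has $2p$ taps, the first and last being nonzero [8]. We translate $\psi$ so that it is supported in $[1-p,p]$.

**Definition 1.** An orthonormal basis $(e_m)_{m\ge0}$ of $L_2([0,1])$ is a *wavelet basis of width $L$* if there is $j_0\ge0$ such that, for every $m=2^j+k$ with $j\ge j_0$ and $0\le k<2^j$:

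- $e_m$ has zero mean and vanishes outside $I_m=2^{-j}[k+1-p,k+p]\cap[0,1]$;
- $e_m=2^{j/2}\psi(2^j\cdot-k)$ if $p\le k<2^j-p$. Such indices are called *interior*.

We call $j$ the scale of $m$, and set $I_m=[0,1]$ for $m<2^{j_0}$.

The Haar basis, ordered as in [1], is the case $p=1$, $j_0=0$. For $p\ge2$, the definition covers the bases of Cohen, Daubechies, and Vial [9], whose edge wavelets have staggered supports. At each scale $j\ge j_0$, at most $2p$ indices are not interior, and almost every point lies in at most $L$ intervals $I_m$.

### C. Wavelet Coefficients of the Process

Let $\tilde e_m(t)=\int_t^1e_m$, $\tilde\psi(t)=\int_t^\infty\psi$, and $\kappa=\|\tilde\psi\|_2^2$. Then

$$c_m=\langle s,e_m\rangle=\sum_{i=1}^Na_i\tilde e_m(\tau_i).$$

At a scale $j\ge j_0$, the Cauchy–Schwarz inequality gives $\tilde e_m^2\le L2^{-j}\mathbf 1_{I_m}$. Parseval's identity gives $\sum_m\tilde e_m^2\le1$. Hence, for almost every $t$,

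$$\sum_{m\ge x}\tilde e_m(t)^2\le C/x\qquad\text{for all }x>0.\tag{2}$$

Let $V$ be uniform on $[1-p,p]$ and independent of $a$. Define

$$X=a\tilde\psi(V),\qquad Y=\log_2X^2,\qquad \mu^{\rm greedy}=\mathbb EX^2=\frac{v\kappa}L,\qquad\mu^{\rm best}=2^{\mathbb EY}.$$

The last two quantities are the arithmetic and geometric means of $X^2$. Given that an interior interval $I_m$ of scale $j$ contains exactly $k$ jumps,

$$c_m\overset{\rm law}=2^{-j/2}(X_1+\dots+X_k),\tag{3}$$

where the $X_i$ are independent copies of $X$. The next lemma is proved in Appendix A.

**Lemma 1.** *The variable $\tilde\psi(V)$ has no atoms, and $\ln|\tilde\psi(V)|$ is integrable.*

Consequently, $X$ has no atoms, and $Y$ is integrable if and only if $\mathbb E\ln|a|>-\infty$.

## III. Approximation Schemes for a Given Number of Jumps

### A. The Two Schemes

The greedy scheme keeps the first $M$ nonzero coefficients $c_m$. The best scheme keeps the $M$ largest in absolute value. For $\mathrm{method}\in\{\mathrm{greedy},\mathrm{best}\}$, let $\mathrm{Err}^{\rm method}_M$ be the squared $L_2$ error, and set

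$$\mathrm{MSE}_M^{\rm method}=\mathbb E\,\mathrm{Err}_M^{\rm method},\qquad\mathrm{MSE}_{M|n}^{\rm method}=\mathbb E[\mathrm{Err}_M^{\rm method}\mid N=n].$$

In this section and in Appendices B–D, we condition on $N=n\ge1$ and write

$$r=Ln.$$

We call *sparse regime* any limit in which $n\to\infty$ and $M/(n\ln n)\to\infty$.

### B. Counting the Nonzero Coefficients

Let $A^+(x)$ be the number of indices $m<x$ such that $I_m$ contains a jump. Let $A^-(x)$ count only the interior ones. By (3) and Lemma 1, the number of nonzero $c_m$ with $m<x$ lies almost surely between $A^-(x)$ and $A^+(x)$. With $T^\pm=\min\{x\in\mathbb N:A^\pm(x)\ge M\}$, we get

$$\sum_{m\ge T^-}c_m^2\le\mathrm{Err}_M^{\rm greedy}\le\sum_{m\ge T^+}c_m^2.\tag{4}$$

The idea of comparing the greedy scheme with linear truncations comes from [1], where the stopping scale is controlled by the smallest gap between jumps. We use instead the concentration of $A^\pm$ around

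$$\bar A_r(x)=\int_0^x\Big(1-\exp\big(-r2^{-\lfloor\log_2t\rfloor}\big)\Big)\,dt.$$

Let $\xi=\xi(r,M)$ be the unique solution of $\bar A_r(\xi)=M$.

To describe $\bar A_r$ at fine scales, let $Z$ be a standard exponential variable divided by an independent uniform variable on $[0,1]$. For real $r>0$, put

$$d(r)=\mathbb E\lceil\log_2(r/Z)\rceil,\qquad\Omega(r)=r2^{-d(r)}.$$

The function $\Omega$ is positive and continuous, and $\Omega(2r)=\Omega(r)$. Its periodic fluctuation is a classical one from the analysis of radix-exchange sorting [7, Section 5.2.2].

**Proposition 1.** *The following statements hold for all $n,M\ge1$.*

1. *If $x=2^j(1+\theta)$ with $j\in\mathbb Z$ and $0\le\theta<1$, then*
$$\bar A_r(x)/r=j+\theta-d(r)+O(r/x).\tag{5}$$
*Moreover, with $\chi_k=2\pi\mathrm ik/\ln2$, every real $r>0$ satisfies*
$$\Omega(r)=\frac{e^{1-\gamma}}{\sqrt2}\exp\Big(-\sum_{k\ne0}\Gamma(-1-\chi_k)\,r^{\chi_k}\Big).\tag{6}$$
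2. *We have $\xi\ge M$, $\xi\asymp r(2^{M/r}-1)$, and $T^-\ge T^+\ge c\xi$ almost surely.*
3. *For $x\ge1$,*
$$\mathbb E|A^\pm(x)-\bar A_r(x)|\le C\min(r,x)^{2/3}.\tag{7}$$

The proof is in Appendix B. The bound (7) stays below $Cr^{2/3}$ however many scales are counted. For large $r$, this is much less than the roughly $r$ nonzero coefficients of a single fine scale.

### C. The Greedy Error

For $x=2^j(1+\theta)$ as above and $y\in\mathbb R$, define

$$\Lambda(x)=2^{-j}(2-\theta)=\int_x^\infty4^{-\lfloor\log_2t\rfloor}dt,\qquad F^{\rm greedy}(y)=2^{\{y\}}(2-\{y\}).$$

**Proposition 2.** *For all $n,M\ge1$, we have $\mathrm{MSE}^{\rm greedy}_{M|n}\asymp v/(2^{M/r}-1)$. As $\min(n,M)\to\infty$, uniformly in $\mathcal P$,*

$$\mathrm{MSE}^{\rm greedy}_{M|n}\sim v\kappa n\Lambda(\xi).\tag{8}$$

*In the sparse regime, with $\mathrm{method}=\mathrm{greedy}$,*

$$\mathrm{MSE}^{\rm method}_{M|n}\sim\mu^{\rm method}\,\Omega(r)\,F^{\rm method}\Big(\frac Mr+d(r)\Big)\,2^{-M/r}.\tag{9}$$

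The proof is in Appendix C.

### D. The Best $M$-Term Error

Let $\beta(x)=\lfloor x\rfloor+1+2^{\{x\}}$. This function is Lipschitz, satisfies $\beta(x+1)=\beta(x)+1$, and obeys

$$\log_2(2e\ln2)\le\beta(x)-x\le2.\tag{10}$$

When $Y$ is integrable, define

$$F^{\rm best}(y)=\sup_{t\in\mathbb R}2^{-t}\big(\mathbb E\beta(y+t+Y-\mathbb EY)-y\big).$$

By (10), the supremum is attained in a compact interval that does not depend on $y$. Both $F^{\rm best}$ and $F^{\rm greedy}$ are continuous and 1-periodic. Since $\sup_t2^{-t}(t+b)=2^b/(e\ln2)$, we also get

$$2\le F^{\rm method}\le\frac4{e\ln2}<2.123\tag{11}$$

for the best scheme. The same bounds for $F^{\rm greedy}$ follow directly from its definition.

**Proposition 3.** *If $\mathbb E\ln|a|>-\infty$, there is $c_{\mathcal P}>0$, depending only on $\mathcal P$ and the basis, such that $\mathrm{MSE}^{\rm best}_{M|n}\ge c_{\mathcal P}v/(2^{M/r}-1)$ for all $n,M\ge1$. In this case, (9) holds in the sparse regime with $\mathrm{method}=\mathrm{best}$. If $\mathbb E\ln|a|=-\infty$, then $\mathrm{MSE}^{\rm best}_{M|n}=o(2^{-M/r})$ in the sparse regime.*

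The proof is in Appendix D.

## IV. Exact Compressibility of Compound Poisson Processes

We now average over $N$. Fix a wavelet basis of width $L$ and set

$$Q_M=\mathbb E\Big[\frac1{2^{M/(LN)}-1}\Big],\qquad R_M=\mathbb E\big[2^{-M/(LN)}\big].$$

**Theorem 1.** *There are $c,C>0$, depending only on the basis, such that, for all $M\ge1$, $\lambda>0$, and $\mathcal P$,*

$$c\,vQ_M\le\mathrm{MSE}_M^{\rm greedy}\le C\,vQ_M.$$

*If $\mathbb E\ln|a|>-\infty$, then also $c_{\mathcal P}\,vQ_M\le\mathrm{MSE}^{\rm best}_M\le C\,vQ_M$ for all $M$ and $\lambda$.*

For fixed $\lambda$, we show below that $Q_M\sim R_M$. Theorem 1 thus removes both polynomial factors from (1).

It also shows how large $M$ must be for sparsity to help. From $\frac1z-\frac12\le\frac1{e^z-1}\le\frac1z$, we get $vQ_M\asymp\sigma_0^2/M$ for $M\le L\lambda$. This is the rate of the Brownian motion. The next result describes the whole transition from that rate to the sparse one.

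**Theorem 2.** *Let $\lambda_0>0$. As $M\to\infty$, uniformly in $\lambda\ge\lambda_0$ and in $\mathcal P$,*

$$\mathrm{MSE}^{\rm greedy}_M\sim v\kappa\,\mathbb E\big[N\Lambda(\xi(LN,M))\big].$$

Theorems 1 and 2 are proved in Appendix E. If $\lambda\to\infty$ with $M$ and $\sigma_0^2$ fixed, the right-hand side tends to $\sigma_0^2\kappa\Lambda(M)$, because $\xi(r,M)$ decreases to $M$. For Haar, this limit is exactly the Brownian error computed in [1, Proposition 2].

For fixed $\lambda$, the average over $N$ can be evaluated. Define $\nu>\lambda$ and $\varsigma>0$ by

$$L\nu^2\log_2(\nu/\lambda)=M,\qquad\varsigma^2=\nu/\ln M,$$

and let

$$\Theta^{\rm method}_M=\sum_{n\ge1}\frac{e^{-(n-\nu)^2/(2\varsigma^2)}}{\sqrt{2\pi}\,\varsigma}\,F^{\rm method}\Big(\frac M{Ln}+d(L\nu)\Big).\tag{12}$$

The weights in (12) sum to $1+o(1)$. By (11), $\Theta_M^{\rm method}$ therefore lies between $2-o(1)$ and $2.123$ for large $M$.

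**Theorem 3.** *Fix $\lambda$ and $\mathcal P$, and let $M\to\infty$.*

1. *We have*
$$Q_M\sim R_M\sim\frac{e^{\nu-\lambda}}{\sqrt{\ln M}}\Big(\frac\lambda\nu\Big)^{2\nu}.$$
2. *For the greedy scheme, and for the best scheme when $\mathbb E\ln|a|>-\infty$,*
$$\boxed{\ \mathrm{MSE}_M^{\rm method}\sim\mu^{\rm method}\;\Omega(L\nu)\;\Theta_M^{\rm method}\;\mathbb E\big[2^{-M/(LN)}\big].\ }\tag{13}$$
3. *In the same cases, $\Theta_M^{\rm method}\to\int_0^1F^{\rm method}$ along a set of integers of natural density one. For the greedy scheme, this integral equals $1/\ln^22$. The ratio $\mathrm{MSE}_M^{\rm method}/R_M$ has no limit.*
4. *If $\mathbb E\ln|a|=-\infty$, then $\mathrm{MSE}^{\rm best}_M=o(\mathrm{MSE}_M^{\rm greedy})$.*

The proof, in Appendix F, shows that the error comes from trajectories with $\nu+O(\varsigma)$ jumps. These lie in the sparse regime, where (9) applies. By Item 3, the oscillating factor in (13) cannot be replaced by a constant.

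On the logarithmic scale, no condition on small jumps is needed.

**Corollary 1.** *For every $\lambda$ and $\mathcal P$, and for both schemes,*

$$\ln\mathrm{MSE}^{\rm method}_M\sim-\sqrt{\frac{2\ln2}L\,M\ln M}.$$

The proof is also in Appendix F. The logarithmic asymptotics of the Poisson average $R_M$ itself is essentially [6, Lemma 19]. Corollary 1 shows that replacing Haar with the Daubechies wavelet of order $p$ divides the exponent by $\sqrt{2p-1}$.

## V. Numerical Values for the Haar Basis

The values in this section are evaluations of the formulas above, not simulations. For Haar, $|\tilde\psi(V)|$ is uniform on $[0,1/2]$, so that

$$\mu^{\rm greedy}=\frac v{12},\qquad\mu^{\rm best}=\frac{\exp(\mathbb E\ln a^2)}{4e^2}.$$

### A. The Greedy Constant

By the identity $|\Gamma(1+\mathrm iy)|^2=\pi y/\sinh(\pi y)$, the series in (6) is smaller than $2\cdot10^{-7}$ in absolute value. Hence $\Omega\approx1.07919$. For all large $M$, (11) and (13) give

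$$0.179\le\frac{\mathrm{MSE}^{\rm greedy}_M}{v\,\mathbb E[2^{-M/N}]}\le0.191.$$

Along a set of density one, this ratio is eventually within $10^{-7}$ of $e^{1-\gamma}/(12\sqrt2\ln^22)\approx0.18718$.

### B. The Cost of Being Greedy

When $\mathbb E\ln|a|>-\infty$, the ratio $\mathrm{MSE}_M^{\rm greedy}/\mathrm{MSE}_M^{\rm best}$ is eventually within a factor $1.062$ of $\mu^{\rm greedy}/\mu^{\rm best}$. For Gaussian jumps, the latter equals $\frac23e^{2+\gamma}\approx8.77$, or $9.4$ dB. This confirms and quantifies the closeness of the two schemes observed numerically in [1].

That observation does not extend to all the laws allowed in [1]. For the density $1/(2|x|\ln^2|x|)$ on $|x|<1/e$, we have $\mathbb E\ln|a|=-\infty$, and the ratio tends to infinity.

## VI. Conclusion

We have determined the order of the wavelet approximation error of compound Poisson processes uniformly in the Poisson parameter, together with its exact asymptotic behavior. The support length of the wavelet fixes the exponent. The leading constant is governed by an arithmetic mean for the greedy scheme and by a geometric mean for the best one. Two questions remain: an equivalent of the best error that is uniform in $\lambda$, and the case of wavelets with unbounded support.

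## Appendix A. Proof of Lemma 1

Let $\phi=\sqrt2\sum_{l=0}^Lh_l\phi(2\cdot-l)$ be the scaling function. It is supported in $[0,L]$, and $h_0h_L\ne0$. Write $\phi_{j,k}=2^{j/2}\phi(2^j\cdot-k)$. Up to a sign and an integer shift, $\psi=\sum_{l=0}^Lg_l\phi_{1,l}$ with $g_l=(-1)^lh_{L-l}$. The even shifts of $h$ and $g$ form an orthonormal basis of $\ell_2(\mathbb Z)$. We say that $\phi_{j,k}$ *covers* the dyadic interval $2^{-j}[q,q+1]$ if $q-L<k\le q$.

**Local linear independence.** Suppose that a finite sum $f=\sum_kf_k\phi_{j,k}$ vanishes on a subinterval of a dyadic interval $U$ of level $j$. We claim that the coefficients of the functions covering $U$ are zero. This property goes back to Meyer [10] and to Lemarié and Malgouyres [11]. We include a proof.

Expand $f$ at a fine level. Some dyadic subinterval of $U$ at that level is covered only by functions supported where $f=0$. Their coefficients vanish by orthonormality. It therefore suffices to pass the vanishing of the covering coefficients from a dyadic interval to its parent.

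Normalize the parent to $[0,1]$ and discard the level-zero terms that do not cover it. This does not change the level-one coefficients covering either half. The level-one coefficient sequence $b$ is now supported in $[2-2L,L]$, and it vanishes on $[1-L,0]$ or on $[2-L,1]$. Thus $b=b^-+b^+$, where each part is supported on at most $L$ consecutive integers and the two parts are separated by $L$ zeros.

No shift of $g$ meets both parts. Since $b$ is orthogonal to the even shifts of $g$, so are $b^-$ and $b^+$. Each is then a finite combination of even shifts of $h$. A nonzero such combination spans at least $L+1$ integers. Hence $b=0$, which proves the claim.

**Small values.** We now use the self-similarity of refinable functions, in the spirit of [12]. Let $\mathcal V$ be the finite-dimensional space of all primitives, on $[0,1]$, of combinations of the $\phi_{0,k}$. For a dyadic interval $U\subset[0,1]$, let $S_Uf$ be the restriction of $f$ to $U$, rescaled to $[0,1]$. Then $S_U$ maps $\mathcal V$ into itself, and it is injective by the claim.

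The unit sphere of $\mathcal V$ is equicontinuous. Hence there is $q\ge1$ such that every $f\in\mathcal V$ satisfies $|f|\ge\|f\|_\infty/2$ on some dyadic interval of length $2^{-q}$. By injectivity, there is $\delta\in(0,1/2]$ such that $\|S_Uf\|_\infty\ge\delta\|f\|_\infty$ for all $f\in\mathcal V$ and all dyadic $U$ of that length. By induction on $i$,

$$\mathrm{Leb}\{|f|<\delta^i\|f\|_\infty\}\le(1-2^{-q})^i.$$

Indeed, in the step from $i$ to $i+1$, one of the $2^q$ intervals contributes nothing, and the induction hypothesis applies to $S_Uf$ on the others. Thus $\ln|f|$ is integrable for every nonzero $f\in\mathcal V$.

Each of the $2L$ dyadic intervals of length $1/2$ in $[0,L]$ is covered by $\phi_{1,0}$ or $\phi_{1,L}$. Since $g_0g_L\ne0$, the function $\psi$ vanishes identically on none of them. For every $z\in\mathbb R$, the rescaled restriction of $\tilde\psi-z$ to such an interval is therefore a nonzero element of $\mathcal V$. So $\ln|\tilde\psi(V)-z|$ is integrable for every $z$, which gives both assertions. ∎

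## Appendix B. Proof of Proposition 1

**Item 1.** Let $G=\lceil\log_2(r/Z)\rceil$. Since $\mathbb P(Z\ge z)=(1-e^{-z})/z\ge1-z/2$, we have

$$2^i(1-e^{-r2^{-i}})=r\,\mathbb P(G\le i),\qquad\mathbb P(G>i)\le r2^{-i-1}.$$

It follows that

$$\frac{\bar A_r(x)}r=\mathbb E(j-G)_++\theta\,\mathbb P(G\le j)=j+\theta-d(r)+\sum_{i\ge j}\mathbb P(G>i)-\theta\,\mathbb P(G>j),$$

which gives (5).

Since $\mathbb E\ln Z=1-\gamma$, we have $\ln\Omega(r)=1-\gamma-\ln2+(\ln2)\,\mathbb E\{\log_2(r/Z)\}$. Insert the series $\{x\}=\frac12-\sum_{k\ne0}e^{2\pi\mathrm ikx}/(2\pi\mathrm ik)$, whose symmetric partial sums converge boundedly outside $\mathbb Z$. Formula (6) then follows from

$$\mathbb EZ^{-\chi_k}=\frac{\Gamma(1-\chi_k)}{1+\chi_k}=\chi_k\Gamma(-1-\chi_k).$$

**Item 2.** The integrand defining $\bar A_r$ is at most 1, so $\xi\ge M$. It also satisfies

$$\bar A_r'(t)\asymp\min(1,r/t).\tag{14}$$

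If $\xi\le r$, then $M\le r$ and $\xi\asymp M\asymp r(2^{M/r}-1)$. If $\xi>r$, then $M\ge cr$, and (5) gives $M/r=\log_2(\xi/r)+O(1)$. Again $\xi\asymp r(2^{M/r}-1)$.

Clearly $T^-\ge T^+\ge M$, which settles the last claim when $M\le r$. Each scale $j\ge j_0$ contributes at most $\min(2^j,r)$ to $A^+$. Hence $A^+(x)\le r\log_2(x/r)+Cr$ for $x\ge r$. When $M>r$, taking $x=T^+$ gives $T^+\ge cr2^{M/r}\ge c'\xi$.

**Item 3.** Rounding $x$ up leaves $A^\pm(x)$ unchanged and changes $\bar A_r(x)$ by at most 1, so we assume that $x$ is an integer. The indices below $2^{j_0}$ contribute $O(1)$. Let $D_j$ be the contribution of a scale $j\ge j_0$, with $2^j<x$, to $A^\pm(x)-\bar A_r(x)$.

An interior interval of scale $j$ is empty with probability $(1-L2^{-j})^n$. For $z\in[0,1]$, we have $0\le e^{-nz}-(1-z)^n\le nz^2e^{-nz}\le z$. Hence $|\mathbb ED_j|\le C$. Moving one jump changes $D_j$ by at most $L$, so the Efron–Stein inequality gives $\operatorname{Var}D_j\le nL^2$. Therefore

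$$\mathbb E|D_j|\le C\sqrt r.\tag{15}$$

Suppose that $2^j\le r$. Counting the empty intervals gives

$$\mathbb E|D_j|\le C+2^{j+1}e^{-r2^{-j}}\le C+2\cdot4^j/r.$$

Since $\min(\sqrt r,4^j/r)\le2^{2j/3}$, these scales contribute at most $C\min(r,x)^{2/3}$ in total.

Suppose that $2^j>r$, which occurs only if $x>r$, and that $2^{j+1}\le x$. The count at scale $j$ and its deterministic counterpart $2^j(1-e^{-r2^{-j}})$ are both at most $r$. Both have mean at least

$$(2^j-2p)(1-e^{-r2^{-j}})\ge r-Cr^22^{-j}.$$

Thus $\mathbb E|D_j|\le C\min(\sqrt r,r^22^{-j})$, and these scales contribute at most $C\sqrt r\ln(2r)\le C'r^{2/3}$. At most one scale remains, and (15) covers it. ∎

## Appendix C. Proof of Proposition 2

Let $W(x)=\sum_{i=1}^n\sum_{m\ge x}\tilde e_m(\tau_i)^2$, which is nonincreasing in $x$. The heights are centered and independent of the locations, and $T^\pm$ depend only on the locations. Hence (4) gives

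$$v\,\mathbb EW(T^-)\le\mathrm{MSE}^{\rm greedy}_{M|n}\le v\,\mathbb EW(T^+).\tag{16}$$

The two expectations do not involve $\mathcal P$. At a scale $j\ge j_0$, the quantity $\|\tilde e_m\|_2^2$ equals $\kappa4^{-j}$ for interior indices and is at most $L^24^{-j}$ for the others. Together with (2), this gives, for $x\ge1$,

$$W(x)\le\frac{Cn}x,\qquad\mathbb EW(x)=n\big(\kappa\Lambda(x)+O(x^{-2})\big),\qquad2\le x\Lambda(x)\le\frac94.\tag{17}$$

**Upper bound.** Proposition 1 and (17) give $W(T^+)\le Cn/\xi\asymp(2^{M/r}-1)^{-1}$.

**Lower bound.** Let $x=K\xi$ with $K\ge2$. Integrating (14) over $[x/2,x]$ and over $[\xi,x]$, we get

$$\bar A_r(x)-M\ge c\max\big(\min(r,x),\ln K\big)\ge c\min(r,x)^{2/3}(\ln K)^{1/3}.$$

By (7) and Markov's inequality, $\mathbb P(A^-(x)<M)\le C(\ln K)^{-1/3}$. Outside this event, $W(T^-)\ge W(x)$. Therefore (17) yields

$$\mathbb EW(T^-)\ge\frac n{K\xi}\Big(2\kappa-\frac CK-\frac C{(\ln K)^{1/3}}\Big).$$

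A large $K$, depending only on the basis, gives $\mathbb EW(T^-)\ge cn/\xi$.

**Equivalents.** Fix $\varepsilon\in(0,1/2)$ and let $x_\pm=(1\pm\varepsilon)\xi$. By (14), $|\bar A_r(x_\pm)-M|\ge c\varepsilon\min(r,\xi)$. When $\min(n,M)\to\infty$, we have $\min(r,\xi)\to\infty$. So (7) shows that $A^+(x_-)<M\le A^-(x_+)$ with probability tending to 1. On that event,

$$W(x_+)\le W(T^-)\le W(T^+)\le W(x_-).$$

These four variables are almost surely at most $Cn/\xi$, so the same inequalities hold in expectation up to $o(n/\xi)$. Moreover, $\Lambda(x_\pm)=(1+O(\varepsilon))\Lambda(\xi)$. Using (16) and (17) and letting $\varepsilon\to0$ proves (8).

In the sparse regime, $\xi/r\to\infty$. Writing $\xi=2^j(1+\theta)$, we obtain $j+\theta=M/r+d(r)+o(1)$ from (5). Finally, $\Lambda(\xi)=2^{-j-\theta}F^{\rm greedy}(j+\theta)$ and $v\kappa n=\mu^{\rm greedy}r$, which gives (9). ∎

## Appendix D. Proof of Proposition 3

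We use the classical link between best $M$-term approximation and thresholding (see [3]) in the form

$$\mathrm{Err}_M^{\rm best}=\sup_{\eta>0}\Big(\sum_m\min(c_m^2,\eta)-M\eta\Big)=\sup_{u\in\mathbb R}2^{-u}\big(B(u)-M\big),\tag{18}$$

where $B(u)=\sum_m\min(1,2^uc_m^2)$. To check (18), bound the $M$ largest terms by $\eta$ and the others by $c_m^2$. Equality holds when $\eta$ is the $M$th largest $c_m^2$. The maximized function is concave in $\eta$.

### 1) The uniform lower bound

Assume that $Y$ is integrable, and let $Y_-=\max(-Y,0)$. At a scale $j\ge j_1=\max(j_0,\lceil\log_2r\rceil)$, the expected number of interior intervals with exactly one jump is

$$(2^j-2p)_+\,r2^{-j}(1-L2^{-j})^{n-1}\ge r(1-Cr2^{-j}).$$

By (3), there is a constant $C_0$ such that

$$\mathbb EB(u)\ge r\sum_{j_1\le j\le u}\big(1-Cr2^{-j}-\mathbb P(Y<j-u)\big)\ge r\,(u-\log_2r-C_0-\mathbb EY_-).$$

Taking $u=M/r+\log_2r+C_0+\mathbb EY_-+1$ in (18) gives

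$$\mathrm{MSE}^{\rm best}_{M|n}\ge r2^{-u}=c\,2^{-\mathbb EY_-}\,2^{-M/r}.\tag{19}$$

This bound does not use $\mathbb Ea=0$.

Now let $j\ge j_0$ be the smallest scale with $2^j\ge32M+2p$. Then $2^j\le KM$, where $K$ depends only on the basis. If $r\le KM$, then $2^{-M/r}\asymp(2^{M/r}-1)^{-1}$, and (19) suffices.

If $r>KM$, the number of jumps in an interior interval of scale $j$ is binomial with mean $r2^{-j}\ge1$. By the Paley–Zygmund inequality, it is at least half its mean with probability at least $1/8$. There is also $c_0>0$, depending on the law of $X$, such that

$$\mathbb P\big((X_1+\dots+X_k)^2\ge c_0k\big)\ge1/2\qquad\text{for all }k\ge1.$$

This follows from the central limit theorem for large $k$, and from the absence of atoms for the remaining $k$. With $\eta=c_0r4^{-j}/2$, each of the at least $32M$ interior coefficients of scale $j$ thus satisfies $\mathbb P(c_m^2\ge\eta)\ge1/16$. By (18),

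$$\mathrm{MSE}^{\rm best}_{M|n}\ge M\eta\ge\frac{c_0r}{2K^2M}\ge\frac{c_0\ln2}{2K^2}\cdot\frac1{2^{M/r}-1}.$$

### 2) A law of large numbers for $B$

We work in the sparse regime, with $Y$ integrable. Put $y=M/r+d(r)$ and $J=\lceil3\log_2r\rceil$. Fix $t\in\mathbb R$ and let $u=y+t$, so that $u/J\to\infty$. We write $o_{\mathbb P}$ for negligibility in probability.

Let $\mathcal S$ be the event that all jumps are at distance more than $L2^{-J}$ from each other and from $\{0,1\}$. Then $\mathbb P(\mathcal S^c)\le C/n$. On $\mathcal S$, an interval $2^{-j}[k+1-p,k+p]$ with $j\ge J$ and $k\in\mathbb Z$ that contains a jump is interior and contains only one. Hence, on $\mathcal S$,

$$B(u)=A^+(2^J)-\Delta+\sum_{j\ge J}\sum_{i=1}^n\zeta_{j,i},\tag{20}$$

where

$$\Delta=A^+(2^J)-\sum_{m<2^J}\min(1,2^uc_m^2)\ge0,\qquad\zeta_{j,i}=\sum_{k\in\mathbb Z}\min\big(1,2^{u-j}a_i^2\tilde\psi(2^j\tau_i-k)^2\big)\in[0,L].$$

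*First term.* By (5) and (7), $A^+(2^J)=r(J-d(r))+o_{\mathbb P}(r)$.

*Second term.* The variable $\Delta$ is at most the number of $m<2^J$ such that $I_m$ contains a jump and $c_m^2<2^{-u}$. There are $O(J)$ noninterior indices below $2^J$. Among the interior ones, on average at most $rJ$ contain exactly one jump, and at most $\sum_j\min(2^j,r^22^{-j})\le Cr$ contain several. For the latter, we condition on all summands but one in (3). This gives

$$\mathbb E\Delta\le CJ+rJ\,\mathbb P(Y<J-u)+Cr\sup_z\mathbb P\big(|X-z|\le2^{(J-u)/2}\big).$$

The middle term is at most $rJ\,\mathbb E|Y|/(u-J)=o(r)$. The supremum tends to 0 because $X$ has no atoms. Thus $\mathbb E\Delta=o(r)$.

*Third term.* We have $\mathbb E\zeta_{j,i}=L\,\mathbb E\min(1,2^{u-j+Y})$. The sum $\sum_{l\ge0}\min(1,2^{x-l})$ equals $\beta(x)$ for $x\ge0$, and differs from it by at most $|x|+2$ for $x<0$. With $x=u-J+Y$, the mean of the third term is therefore

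$$r\big(\mathbb E\beta(u+Y)-J+o(1)\big).$$

To control its fluctuations, write $j=\lfloor u\rfloor+l$. Put $\rho_l=\mathbb P(Y<l)$ for $l\le0$, and $\rho_l=\mathbb E\min(1,2^{Y+1-l})$ for $l\ge1$. Then $\mathbb E(L-\zeta_{j,i})\le L\rho_l$ in the first case and $\mathbb E\zeta_{j,i}\le L\rho_l$ in the second. For fixed $j$, the $\zeta_{j,i}$ are independent, so

$$\mathbb E\Big|\frac1r\sum_{i=1}^n(\zeta_{j,i}-\mathbb E\zeta_{j,i})\Big|\le\min(n^{-1/2},2\rho_l).$$

Since $Y$ is integrable, $\sum_{l\in\mathbb Z}\rho_l<\infty$. By dominated convergence, the sum of these bounds over $l$ tends to 0.

Combining the three terms, we obtain, for each fixed $t$,

$$\frac{B(y+t)-M}r=\mathbb E\beta(y+t+Y)-y+o_{\mathbb P}(1).\tag{21}$$

### 3) From $B$ to the error

Let $\hat H(t)=2^{-t}(B(y+t)-M)/r$ and $H_y(t)=2^{-t}(\mathbb E\beta(y+t+Y)-y)$. Then

$$\frac{\mathrm{Err}_M^{\rm best}}{r2^{-y}}=\sup_t\hat H(t),\qquad\sup_tH_y(t)=\mu^{\rm best}F^{\rm best}(y)\ge2\mu^{\rm best}.$$

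By (10), there is $t_0$, independent of $y$, such that $H_y(t)\le\mu^{\rm best}$ for $|t|\ge t_0$. Since $B$ is monotone and $\beta$ is Lipschitz, applying (21) on finite grids shows that it holds uniformly on $[-t_0,t_0]$.

With probability tending to 1, $\hat H$ is therefore larger at some inner point than at $\pm t_0$. By concavity in $2^{-t}$, its supremum is then attained in $[-t_0,t_0]$. Hence

$$\frac{\mathrm{Err}_M^{\rm best}}{r2^{-y}}=\mu^{\rm best}F^{\rm best}(y)+o_{\mathbb P}(1).\tag{22}$$

It remains to take expectations. We have $r2^{-y}=\Omega(r)2^{-M/r}\asymp n/\xi$. By (4) and Proposition 1, $\mathrm{Err}_M^{\rm best}\le\sum_{m\ge c\xi}c_m^2$, and eventually $c\xi\ge2^J$.

On $\mathcal S$, (2) then bounds the left-hand side of (22) by $Cn^{-1}\sum_ia_i^2$. These averages are uniformly integrable. The event $\mathcal S^c$ depends only on the locations, so it contributes at most $Cv\,\mathbb P(\mathcal S^c)=o(1)$ to the expectation. Thus (22) holds in expectation, which is (9).

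### 4) The case $\mathbb E\ln|a|=-\infty$

In (20), drop $\Delta$ and replace $a_i^2$ with $\max(a_i^2,\varepsilon)$ in $\zeta_{j,i}$. On $\mathcal S$, the resulting function $B_\varepsilon$ satisfies $B\le B_\varepsilon$ everywhere. It is monotone, and $2^{-u}(B_\varepsilon(u)-M)$ is concave in $2^{-u}$.

The analysis of the first and third terms gives (21) for $B_\varepsilon$, with the integrable variable $Y_\varepsilon=\log_2(\max(a^2,\varepsilon)\tilde\psi(V)^2)$ in place of $Y$. The argument of Part 3 and (11) then yield

$$\limsup\frac{\mathrm{MSE}_{M|n}^{\rm best}}{r2^{-y}}\le3\cdot2^{\mathbb EY_\varepsilon}.$$

By monotone convergence, the right-hand side tends to 0 with $\varepsilon$. ∎

## Appendix E. Proofs of Theorems 1 and 2

Theorem 1 follows by averaging the first assertions of Propositions 2 and 3 over $N$, together with $\mathrm{MSE}^{\rm best}_M\le\mathrm{MSE}^{\rm greedy}_M$.

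For Theorem 2, fix $\varepsilon>0$. By Proposition 2, there is $n_0$ such that the ratio of the two sides of (8) lies in $[1-\varepsilon,1+\varepsilon]$ whenever $n,M\ge n_0$. For all $n$ and $M$, both sides have the order of $v/(2^{M/(Ln)}-1)$. It therefore suffices to show that the terms

$$q_n=\frac{\mathbb P(N=n)}{2^{M/(Ln)}-1},\qquad1\le n<n_0,$$

are uniformly negligible in $Q_M$. This follows from

$$\frac{q_n}{Q_M}\le\frac{q_n}{q_{n+1}}\le\frac{n+1}{\lambda_0}\,2^{-M/(Ln(n+1))}\longrightarrow0.\qquad∎$$

## Appendix F. Proofs of Theorem 3 and Corollary 1

In this appendix, constants may depend on $\lambda$ and $\mathcal P$. Let $\alpha=\log_2(\nu/\lambda)$. From $M=L\lambda^2\alpha4^\alpha$, we get

$$\alpha\sim\frac{\ln M}{2\ln2},\qquad\nu=M^{1/2+o(1)},\qquad\varsigma=M^{1/4+o(1)}.$$

**Items 1, 2, and 4.** Let $w_n=\mathbb P(N=n)2^{-M/(Ln)}$. By Stirling's formula,

$$w_n=\frac{e^{-\lambda+f(n)}}{\sqrt{2\pi n}}\big(1+O(1/n)\big),\qquad f(x)=-\frac{M\ln2}{Lx}-x\ln\frac x\lambda+x.$$

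We have $f'(\nu)=0$ and $f(\nu)=\nu-2\nu\ln(\nu/\lambda)$. Whenever $x\sim\nu$,

$$f''(x)=-\frac{2M\ln2}{Lx^3}-\frac1x\sim-\varsigma^{-2}.$$

Put $z_n=(n-\nu)/\varsigma$ and $w_*=e^{-\lambda+f(\nu)}/\sqrt{2\pi\nu}$. Then $w_n\sim w_*e^{-z_n^2/2}$, uniformly for bounded $z_n$.

The sequence $(w_n)_{n\ge1}$ is log-concave. Comparing its values near $z_n=0$ and $z_n=\pm1$ therefore gives

$$w_n\le Cw_*e^{-|z_n|/3}\qquad\text{for all }n\ge1\text{ and large }M.\tag{23}$$

By Riemann summation, $R_M\sim\sqrt{2\pi}\,\varsigma w_*$, which is the formula in Item 1.

The three quantities $(2^{M/(Ln)}-1)^{-1}$, $\mathrm{MSE}^{\rm greedy}_{M|n}$, and $\mathrm{MSE}^{\rm best}_{M|n}$ are at most $C2^{-M/(Ln)}$ for $n\le M$, and at most $Cn$ for $n>M$. Moreover, $\mathbb E[N\mathbf 1_{N>M}]\le Ce^{-M}=o(R_M)$. By (23), for fixed $K$, the values of $n$ with $|z_n|>K$ contribute at most $(Ce^{-K/3}+o(1))R_M$ to the three averages.

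The values with $|z_n|\le K$ lie in the sparse regime. Uniformly over them,

$$(2^{M/(Ln)}-1)^{-1}\sim2^{-M/(Ln)},\qquad\Omega(Ln)\sim\Omega(L\nu),\qquad d(Ln)-d(L\nu)\to0.$$

We apply Propositions 2 and 3, let $M\to\infty$, and then let $K\to\infty$. This gives $Q_M\sim R_M$ and (13). When $\mathbb E\ln|a|=-\infty$, it gives $\mathrm{MSE}_M^{\rm best}=o(R_M)$, which is Item 4.

**Item 3.** Let $\mathcal M$ be the set of $M$ such that $\operatorname{dist}(k\alpha,\mathbb Z)>M^{-1/5}$ for all $1\le k\le\ln M$. For $M\in[M_0,2M_0]$ with $M_0$ large, the values of $\alpha$ lie in an interval of bounded length and are at least $c/M_0$ apart. Each $k$ excludes $O(k)$ intervals of length at most $2M_0^{-1/5}/k$. In total, $O(M_0^{4/5}\ln M_0)$ integers are excluded, so $\mathcal M$ has density one.

Since $F^{\rm method}$ is a uniform limit of trigonometric polynomials, it suffices to show that the sum (12) tends to 0 along $\mathcal M$ when $F^{\rm method}(y)$ is replaced with $e^{2\pi\mathrm iky}$, for each fixed $k\ne0$. For bounded $z_n$,

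$$\frac M{Ln}=\alpha(2\nu-n)+\frac{\alpha(n-\nu)^2}n=\alpha(2\nu-n)+\frac{z_n^2}{2\ln2}+o(1).$$

Up to a factor of modulus one and an error $o(1)$, the sum is thus

$$\frac1{\sqrt{2\pi}\,\varsigma}\sum_{n\ge1}e^{-(1-\chi_k)z_n^2/2}\,e^{-2\pi\mathrm ik\alpha n}.$$

The function $z\mapsto e^{-(1-\chi_k)z^2/2}$ has bounded variation. Summation by parts bounds this expression by $C_k/(\varsigma\operatorname{dist}(k\alpha,\mathbb Z))$, which is at most $M^{-1/20+o(1)}$ on $\mathcal M$. This proves the convergence of $\Theta_M^{\rm method}$. Direct integration gives $\int_0^12^\theta(2-\theta)\,d\theta=1/\ln^22$.

The ratio of consecutive elements of $\mathcal M$ tends to 1. Along $\mathcal M$, the quantity $\log_2\nu$ thus tends to infinity with increments tending to 0, so every value of $\Omega$ is a limit point of $\Omega(L\nu)$. Since $\Gamma$ has no zeros, (6) shows that $\Omega$ is not constant. Hence $\mathrm{MSE}_M^{\rm method}/R_M$ has no limit. ∎

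**Corollary 1.** By Item 1,

$$\ln R_M\sim-2\nu\ln(\nu/\lambda)\sim-\sqrt{(2\ln2/L)\,M\ln M},$$

and the last expression does not depend on $\lambda$. This settles the greedy scheme and the upper bound for the best scheme.

For the lower bound, choose $\varepsilon>0$ with $\mathbb P(|a|\ge\varepsilon)\ge1/2$. Given $N=n$ and that all $|a_i|\ge\varepsilon$, the heights are still i.i.d., and (19) applies to their conditional law. Hence $\mathrm{MSE}^{\rm best}_{M|n}\ge c\,2^{-n}2^{-M/(Ln)}$. Averaging over $N$ gives $ce^{-\lambda/2}$ times the value of $R_M$ for the parameter $\lambda/2$, which has the same logarithmic equivalent. ∎

## References

[1] S. Aziznejad and J. Fageot, "The wavelet compressibility of compound Poisson processes," *IEEE Trans. Inf. Theory*, vol. 68, no. 4, 2022. arXiv:2003.11646.

[2] M. Unser and P. D. Tafti, *An Introduction to Sparse Stochastic Processes*. Cambridge University Press, 2014.

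[3] R. A. DeVore, "Nonlinear approximation," *Acta Numerica*, vol. 7, pp. 51–150, 1998.

[4] A. Cohen and J.-P. d'Ales, "Nonlinear approximation of random functions," *SIAM J. Appl. Math.*, vol. 57, no. 2, pp. 518–540, 1997.

[5] J. Fageot, M. Unser, and J. P. Ward, "The $n$-term approximation of periodic generalized Lévy processes," arXiv:1702.03335.

[6] F. Aurzada, S. Dereich, M. Scheutzow, and C. Vormoor, "High resolution quantization and entropy coding of jump processes," arXiv:0712.0964.

[7] D. E. Knuth, *The Art of Computer Programming, Vol. 3: Sorting and Searching*, 2nd ed. Addison-Wesley, 1998.

[8] I. Daubechies, "Orthonormal bases of compactly supported wavelets," *Comm. Pure Appl. Math.*, vol. 41, pp. 909–996, 1988.

[9] A. Cohen, I. Daubechies, and P. Vial, "Wavelets on the interval and fast wavelet transforms," *Appl. Comput. Harmon. Anal.*, vol. 1, pp. 54–81, 1993.

[10] Y. Meyer, "Ondelettes sur l'intervalle," *Rev. Mat. Iberoamericana*, vol. 7, 1991.

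[11] P.-G. Lemarié and G. Malgouyres, "Support des fonctions de base dans une analyse multi-résolution," *C. R. Acad. Sci. Paris Sér. I*, vol. 313, 1991.

[12] D. Huang and Q. Sun, "Affine similarity of refinable functions," *Approx. Theory Appl.*, vol. 15, 1999.
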